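\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,dsfont,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathds{E}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\QQ}{\mathds{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Risk}{\mathsf{Risk}}

\begin{document}

\begin{abstract}
This work asks how fast a stochastic hybrid system must be sampled in order to keep a safety guarantee obtained in continuous time. We consider systems with Lipschitz dynamics, bounded drift and diffusion, input-independent Poisson resets, and jumps at unknown deterministic sampling instants. Take any continuous-time controller whose guarantee has a fixed margin, both in the unsafe set and against disturbances of the drift, resets and jumps. We turn it into a sample-and-hold controller whose probability of becoming unsafe in $[0,T]$, between samples included, is larger by at most $\varepsilon$. A sampling rate of order $\ln^4(T/\varepsilon)$ always suffices, even for unstable plants with degenerate, input-dependent diffusion. The order improves to $\ln^3(T/\varepsilon)$ if the diffusion has finitely many modes, and to $\ln(T/\varepsilon)$ if it does not depend on the input. Case studies show that the exponents $3$ and $1$ are optimal, and that input-dependent resets can force a rate of order $1/\varepsilon$. In particular, robust control barrier certificates can be implemented at a rate that does not depend on the certificate.
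\end{abstract}

\title[Sampling Rates for Safety of Stochastic Hybrid Systems]{Polylogarithmic Sampling Rates Preserve Robust Safety of Stochastic Hybrid Systems with Uncontrolled Poisson Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This work starts from a mismatch between how safety controllers for stochastic hybrid systems (SHSs) are certified and how they are run. A certificate usually lets the input react to the state at every instant. A digital device reads the state once every $\tau$ time units and holds the input in between. Since acceptable failure probabilities are tiny and missions are long, one needs to know how the required sampling rate $1/\tau$ grows with the horizon $T$ and with the inverse of the tolerated extra risk $\varepsilon$.

Barrier certificates bound failure probabilities without gridding the state space \cite{PJP}, and recent converse results show that they exist under broad conditions \cite{Xue,KMMS}. Lavaei, Soudjani and Frazzoli \cite{LSF} developed them for sampled-data SHSs with Brownian motions, Poisson resets and instantaneous jumps. Their construction rests on \cite[Lemma~4.2]{LSF}, stated without proof, which carries a pointwise generator inequality over to held inputs at no cost. That step fails in general. For $\dd x=\nu\,\dd t+\dd\W_t$ and $x(0)=0$, the feedback $\nu=-x$ gives $\EE[x(\tau)^2]=(1-e^{-2\tau})/2$, whereas every held input gives at least $\tau$. Hence holding the input has a cost, which remains to be quantified.

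Two lines of work bear on this question. Sample-and-hold stabilization has been studied for deterministic \cite{CLSS} and stochastic \cite{Mao,Sun} systems. In stochastic optimal control, Krylov \cite{Krylov} showed that held inputs lose at most $O(\tau^{1/6})$ in a Lipschitz cost over a fixed horizon. Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $O(\tau^{1/4})$; see also \cite{BCSW}, and \cite{Zhong} for jump control. These bounds need no disturbance margin. However, any bound by a power of $\tau$, whatever its exponent, calls for a sampling rate polynomial in $1/\varepsilon$.

Our main contribution is to show that a robustness margin makes a \emph{polylogarithmic} rate sufficient, and that the rate depends on which terms of the dynamics the input enters. We assume Lipschitz dynamics, bounded drift and diffusion, and deterministic but unknown jump instants. For a fixed margin, the results are as follows. The last column refers to specific systems over a fixed horizon.

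\begin{center}
\begin{tabular}{lcc}
\toprule
Besides drift and jumps, the input enters & Sufficient rate & Necessary rate\\
\midrule
nothing else & $\ln(T/\varepsilon)$ & $\ln(1/\varepsilon)$\\
the diffusion, with finitely many modes & $\ln^3(T/\varepsilon)$ & $\ln^3(1/\varepsilon)$\\
the diffusion, arbitrarily & $\ln^4(T/\varepsilon)$ & $\ln^3(1/\varepsilon)$\\
the Poisson resets & not studied & $1/\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}

The sufficient rates need no stability of the plant, no nondegeneracy of the noise and no continuity of the controller.

The closest method is control with a guide, due to Krasovskii and Subbotin \cite{KS} and adapted to stochastic games in \cite{Averboukh}, in which the plant follows a simulated ideal system. Our construction departs from it in two respects. First, a held input changes the diffusion, so plant and guide cannot share their noise. We instead make the noise of the guide a Kalman--Bucy estimate of the noise of the plant. This draws on conditionally Gaussian filtering \cite{LS} and is akin to intertwining \cite{RP} and stochastic localization \cite{Eldan}. Second, we select held inputs by balancing accumulated covariances, using variants of sum-up rounding \cite{SBD} and of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. Restarting on short segments then gives a bound that is linear in $T$ and decays exponentially in a power of $1/\tau$.

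\section{Stochastic Hybrid Systems}

\subsection{Notation and Preliminaries}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathsf e_i$ for the coordinate vectors, and $A^r$ for the closed $r$-neighborhood of a set $A$. The process $\W$ is a multidimensional Brownian motion, and $\Po$ is a vector of independent Poisson processes with rates $\lambda_j$. The variables $\varsigma(t)$ are i.i.d., each being independent of the past before $t$. We call these three the \emph{noises}. Positive constants $C,c$ may change from line to line. We often use the exponential inequality for an $\R^n$-valued continuous local martingale $M$ with $M_0=0$ and a stopping time $S$:
\begin{equation}\label{eq:exp}
\PP\Big\{\sup_{t\le S}|M_t|\ge y,\ \Tr\langle M\rangle_S\le v\Big\}\le 2n\,e^{-y^2/(2nv)}.
\end{equation}

\subsection{Stochastic Hybrid Systems}
We use the model of \cite{LSF}, but allow the diffusion to depend on the input.

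\begin{definition}
An SHS $\Sigma$ with state space $\R^n$ and Borel input set $U\subseteq\R^m$ is given by
\begin{equation}\label{eq:shs}
\Sigma:\begin{cases}
\dd x(t)=f_1(x(t),\nu(t))\,\dd t+\sigma(x(t),\nu(t))\,\dd\W_t+\rho(x(t^-))\,\dd\Po_t, & t\notin\Lambda,\\
x(t)=f_2(x(t^-),\mu(t),\varsigma(t)), & t\in\Lambda.
\end{cases}
\end{equation}
Here $\nu(t),\mu(t)\in U$ are the flow and jump inputs. The \emph{schedule} $\Lambda=\{t_1,t_2,\dots\}$ is any deterministic sequence with $t_{k+1}-t_k\in\{q_1\tau,\dots,q_2\tau\}$, where $t_0=0$, $\tau\in(0,1]$, and $1\le q_1\le q_2$ are integers. Poisson resets and jumps are both called \emph{events}. We put $a:=\sigma\sigma^\top$.
\end{definition}

\begin{assumption}\label{as:lip}
The maps $f_1,\sigma,\rho,f_2$ are Borel and $L$-Lipschitz in $x$, uniformly in their other arguments, where $L\ge1$. Moreover, $|f_1|\le L$, $|\sigma|\le L$ and $\sum_j\lambda_j\le L$.
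\end{assumption}

We fix an initial state $x_0$, a closed unsafe set $X_u$, and a horizon $T$ that is a positive multiple of $\tau$. A trajectory \emph{reaches} a set if $x(t)$ or $x(t^-)$ lies in it for some real $t\in[0,T]$.

\begin{definition}
A \emph{sampled-data controller} $\mathcal C_\tau$ acts at the instants $k\tau$. It selects $\mu(k\tau)$ if $k\tau\in\Lambda$, and then a flow input that is held on $[k\tau,(k+1)\tau)$. Its choices are Borel, possibly randomized, functions of the sampled states, inputs and jump instants seen so far. Its risk is
\[
\Risk(\mathcal C_\tau):=\sup_\Lambda\PP\{x\text{ reaches }X_u\}.
\]
\end{definition}

\begin{remark}
Only the dynamics outside $X_u$ affect the risk. After truncation, Assumption~\ref{as:lip} therefore covers polynomial systems with additive jump noise, a bounded input set and a bounded safe set.
\end{remark}

\subsection{Perturbed Stochastic Hybrid Systems}
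Continuous-time designs are evaluated on a perturbed copy of $\Sigma$.

\begin{definition}
Given $r\in(0,1]$, the system $\Sigma^r$ is obtained from \eqref{eq:shs} by adding a disturbance $d(t)$ to the drift and a disturbance $w(t)$ to the state after each event, with $|d|,|w|\le r$. We denote its state, inputs and Brownian motion by $\bar x,\bar\nu,\bar\mu,\bar\W$, and set $\bar x(0)=x_0$. Disturbances are \emph{admissible} if they are progressively measurable for some filtration in which $\bar\W,\Po,\varsigma$ are noises.

A \emph{continuous-time controller} $\mathcal C$ is a causal Borel map from the noises, disturbances and jump instants to the inputs, with $\bar\nu$ progressively measurable and $\bar\mu(t)$ determined by the past before $t$. Its robust risk is
\[
\Risk^r(\mathcal C):=\sup\PP\{\bar x\text{ reaches }X_u^r\},
\]
where the supremum is over schedules and admissible disturbances.
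\end{definition}

This class contains every state feedback whose closed loop has a causal strong solution map.

\section{Safety Guarantees under Sampling}

The following assumption identifies the systems for which we obtain the cubic rate.

\begin{assumption}[$N$ noise modes]\label{as:modes}
There are $\nu^1,\dots,\nu^N\in U$ and Borel weights $p_i(\nu)\ge0$ with $\sum_ip_i(\nu)=1$ such that, for all $x$ and $\nu$,
\[
a(x,\nu)=\sum_ip_i(\nu)a(x,\nu^i),\qquad \Big|f_1(x,\nu)-\sum_ip_i(\nu)f_1(x,\nu^i)\Big|\le\frac r4 .
\]
\end{assumption}

\begin{remark}
Assumption~\ref{as:modes} holds whenever $U$ is finite. It also holds for independent actuator noises $\sigma=[\sigma_0(x),\nu_1\sigma_1(x),\dots,\nu_m\sigma_m(x)]$ if $U$ is a compact box and $f_1$ is uniformly Lipschitz in $\nu$. To see this, grid each axis finely, including $0$ if it is an allowed value. Write $\nu_j^2$ as a convex combination of the squares of the two neighboring grid points, and take product weights.
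\end{remark}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ satisfy Assumption~\ref{as:lip} and let $r\in(0,1]$. For every continuous-time controller $\mathcal C$ there is a sampled-data controller $\mathcal C_\tau$ such that
\begin{equation}\label{eq:main}
\Risk(\mathcal C_\tau)\le\Risk^r(\mathcal C)+C\,T\,\tau^{-3}e^{-c\Theta},
\end{equation}
where $C,c>0$ depend only on $n$ and $L$, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Theta=r^2/\tau$ if $\sigma$ does not depend on the input;
\item $\Theta=(r^2/(N\tau))^{1/3}$ under Assumption~\ref{as:modes};
\item $\Theta=(r^2/\tau)^{1/4}$ in general.
\end{enumerate}
The controller $\mathcal C_\tau$ is randomized and uses only the current sample, the time and the jump instants so far.
\end{theorem}

The factor $\tau^{-3}$ can be absorbed into the exponential. Hence, for $T/\varepsilon\ge2$, the last term of \eqref{eq:main} is at most $\varepsilon$ once
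\[
1/\tau\ge C'\ln^k(T/\varepsilon),\qquad k=1,\,3,\,4\ \text{ in cases (i), (ii), (iii)},
\]
where $C'$ depends only on $n,L,r$ and, in case (ii), $N$. The next theorem, proved in Section~\ref{sec:case}, gives the necessary rates.

\begin{theorem}\label{thm:lower}
Let $r=1$, $T=4$ and $q_1\tau>T$. Each of the following classes contains a system with bounded Lipschitz coefficients, not depending on $\tau$, for which some $\mathcal C$ has $\Risk^r(\mathcal C)=0$, while for all small $\tau$ every sampled-data controller satisfies
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Risk(\mathcal C_\tau)\ge e^{-C/\tau}$, in the class of Theorem~\ref{thm:main}\textup{(i)};
\item $\Risk(\mathcal C_\tau)\ge e^{-C/\tau^{1/3}}$, in the class of Theorem~\ref{thm:main}\textup{(ii)};
\item $\Risk(\mathcal C_\tau)\ge c\tau$, in the class with reset term $\rho(x(t^-),\nu(t^-))$.
\end{enumerate}
\end{theorem}

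Theorem~\ref{thm:main} provides a valid passage from generator inequalities to held inputs. In the next definition, $z$ is the time since the last jump.

\begin{definition}
Suppose $X:=\R^n\setminus X_u^r$ is bounded. For a $C^2$ function $\mathcal B:\R^n\times[0,q_2\tau]\to\R_{\ge0}$, put $\mathcal B^r(x,z):=\max_{|w|\le r}\mathcal B(x+w,z)$. We call $\mathcal B$ a \emph{robust control barrier certificate}, with constants $\alpha,\gamma_1,\gamma_2\ge0$ and $\eta>0$, if $\mathcal B(x_0,0)\le\alpha$, $\mathcal B\ge\eta$ on $X_u^r$, and there are Borel feedbacks $\nu(x,z),\mu(x,z)$ such that, for $x\in X$,
\begin{gather}
\partial_z\mathcal B+\partial_x\mathcal B\,f_1(x,\nu)+r|\partial_x\mathcal B|+\tfrac12\Tr\big(a(x,\nu)\partial_{x,x}\mathcal B\big)\notag\\
{}+\sum_j\lambda_j\big(\mathcal B^r(x+\rho(x)\mathsf e_j,z)-\mathcal B(x,z)\big)\le\gamma_1,\qquad z\in[0,q_2\tau],\label{eq:flow}\\
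\EE\big[\mathcal B^r(f_2(x,\mu,\varsigma),0)\big]\le\mathcal B(x,z)+\gamma_2,\qquad z\in\{q_1\tau,\dots,q_2\tau\}.\notag
\end{gather}
\end{definition}

\begin{corollary}
Under Assumption~\ref{as:lip}, a robust control barrier certificate yields a sampled-data controller with
\[
\Risk(\mathcal C_\tau)\le\delta+2CT\tau^{-3}e^{-c\Theta},\qquad \delta:=\frac{\alpha+\gamma_1T+\gamma_2T/(q_1\tau)}{\eta}.
\]
Here $C,c,\Theta$ are those of Theorem~\ref{thm:main}, so they do not depend on $\mathcal B$.
\end{corollary}

\begin{proof}
Let $\mathcal C^h$ use the feedback $\mu$ at jumps and refresh the feedback $\nu$ every $h$ time units. Its closed loop has a causal solution map \cite{Karandikar}. The left side of \eqref{eq:flow} is bounded and uniformly continuous in $(x,z)\in X\times[0,q_2\tau]$, uniformly in the input. The refresh intervals that contain an event have total expected length $O(h)$. On the others, the state moves by $O(\sqrt h)$ in mean. Thus, until $X_u^r$ is reached, the expected integral of the violation of \eqref{eq:flow} tends to $0$ with $h$, uniformly in the schedule and the disturbances. It\^o's formula and Markov's inequality give $\limsup_{h\to0}\Risk^r(\mathcal C^h)\le\delta$. Apply Theorem~\ref{thm:main} to $\mathcal C^h$ with $h$ small enough.
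\end{proof}

\section{Construction of Sampled-Data Controllers}

We run $\Sigma^r$ under $\mathcal C$ as a \emph{guide} and let the plant replay some of its past inputs. Two lemmas are needed. The first selects the inputs, and the second couples the noises. In this section, constants depend only on $n$ and $L$.

\subsection{Selection of Held Inputs}
Consider an interval $[0,\Delta]$ with $\tau\le\Delta\le1$, on which the sampling instants have an arbitrary phase. Fix an initial input and deterministic Borel signals $\bar x,\bar\nu$. A \emph{replay rule} causally produces, possibly using a random seed, a reference time $s(t)\in[0,t]$ and an input $\nu(t)$. This input starts from the initial one and changes only at sampling instants. With $F:=(f_1,a)$, so that $|F|\le2L^2$, the \emph{discrepancy} of the rule is
\[
D(t)=(D_f(t),D_a(t)):=\int_0^t\Big[F\big(\bar x(s(u)),\nu(u)\big)-F\big(\bar x(u),\bar\nu(u)\big)\Big]\dd u .
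\]
From now on, we set $N:=1$ in cases (i) and (iii).

\begin{lemma}\label{lem:replay}
There are three replay rules, each with $\int_0^\Delta(t-s(t))\,\dd t\le4N\tau\Delta$, such that, respectively,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|D|\le C\sqrt{\tau\Delta}$;
\item $|D_a|\le CN\tau$ and $|D_f|\le CN\tau+r\Delta/4$, under Assumption~\ref{as:modes};
\item $|D|\le C\tau/\Delta$ up to a causally determined time $\zeta$, where $\PP\{\zeta<\Delta\}\le C\tau^{-1}e^{-c/\Delta}$.
\end{enumerate}
For the first two rules we put $\zeta:=\infty$.
\end{lemma}

\begin{proof}
\emph{Rules (i) and (iii).} Let $J_1,J_2,\dots$ be the sampling periods that start in $[0,\Delta]$. Until the end of $J_1$, keep the initial input and let $s=0$. Let $F_k$ be the mean of $F(\bar x,\bar\nu)$ over $J_k$, and put
\[
v_k(u):=\frac{F(\bar x(u),\bar\nu(u))-F_k}{4L^2},\qquad u\in J_k.
\]
Then $|v_k|\le1$ and $v_k$ has mean zero. At the end of $J_k$ we choose $s_k\in J_k$, and on $J_{k+1}$ we use $s=s_k$ and $\nu=\bar\nu(s_k)$. Thus $t-s(t)\le2\tau$. With $V_k:=\sum_{j\le k}v_j(s_j)$, pairing each $J_{j+1}$ with $J_j$ gives
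\begin{equation}\label{eq:DV}
|D(t)|\le C\tau(1+|V_{k-1}|),\qquad t\in J_{k+1},
\end{equation}
and $|D|\le C\tau$ before $J_2$.

For rule (i), draw $s_k$ uniformly from $\{u\in J_k:V_{k-1}^\top v_k(u)\le0\}$, which has positive measure. Then $|V_k|^2\le k$, and the claim follows from \eqref{eq:DV}.

For rule (iii), we adapt the argument of \cite{ALS}. Put $K:=1/\Delta$. As long as $|V_{k-1}|\le K$, draw $s_k$ with density $\tau^{-1}(1-V_{k-1}^\top v_k(u)/K)$, whose values lie in $[0,2/\tau]$. Let $\zeta$ be the end of the first $J_k$ with $|V_k|>K$, and draw uniformly afterwards. The bound on $D$ follows from \eqref{eq:DV}.

Let $G_k$ be the event that $|V_j|\le K$ for all $j<k$. Put $M_k:=\tau^{-1}\int_{J_k}v_kv_k^\top\dd u$, so that $0\preceq M_k\preceq I$. For $|\theta|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives, on $G_k$,
\[
\EE\big[e^{\theta^\top V_k}\mid s_1,\dots,s_{k-1}\big]\le\exp\big(\tilde\theta^\top V_{k-1}+2\theta^\top M_k\theta\big),\qquad\tilde\theta:=(I-M_k/K)\theta .
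\]
Since $|\tilde\theta|^2\le|\theta|^2-\theta^\top M_k\theta/K$, induction yields $\EE[\mathds 1_{G_k}e^{\theta^\top V_k}]\le e^{2K|\theta|^2}$. Take $\theta=\pm\mathsf e_i/(4\sqrt{n'})$ with $n':=n+n^2$. Markov's inequality gives $\PP(G_k\cap\{|V_k|>K\})\le2n'e^{-K/(8n')}$. It remains to sum over at most $1/\tau$ values of $k$.

\emph{Rule (ii).} Let $t_*$ be the first sampling instant with $t_*\ge N\tau$, so $t_*\le2N\tau$. Until $t_*$, keep the initial input and let $s=0$. Put $A_i(t):=\int_0^tp_i(\bar\nu(u))\,\dd u$, and let $B_i(t)$ be the time in $[t_*,t]$ during which mode $i$ has been selected. For $t\ge t_*$ we have $\sum_i(A_i-B_i)=t_*$. Hence, at each sampling instant from $t_*$ on, some mode has $A_i-B_i\ge\tau$. Select the first such mode, and on the next period set
\[
\nu(t)=\nu^i,\qquad s(t)=A_i^{-1}(B_i(t)),\qquad\text{where }A_i^{-1}(b):=\inf\{u\ge0:A_i(u)\ge b\}.
\]
Then $B_i\le A_i$ at all times, and $s(t)$ is no later than the start of the period.

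For bounded Borel $G$, a change of variables shows that the integral of $G(s(u),\nu^i)$ over the times $u\le t$ at which $i$ is selected equals $\int_0^{B_i(t)}G(A_i^{-1}(b),\nu^i)\,\dd b$. The integral $\int_0^tG(u,\nu^i)\,\dd A_i(u)$ is the same expression with upper limit $A_i(t)$. Summing over $i$ and adding the interval $[0,t_*]$, we get
\[
\Big|\int_0^t\Big[G(s(u),\nu(u))-\sum_ip_i(\bar\nu(u))G(u,\nu^i)\Big]\dd u\Big|\le2t_*\sup|G|\le4N\tau\sup|G| .
\]
The three claims follow by taking $G(u,\nu)$ equal to $u$, $a(\bar x(u),\nu)$ and $f_1(\bar x(u),\nu)$.
\end{proof}

\subsection{Coupling of Brownian Motions}
The next lemma shows that two martingales with close covariations can be kept close, even if their instantaneous diffusions are far apart.

\begin{lemma}\label{lem:couple}
On a filtered space with measure $\QQ$, let $(\W,\bar\W)$ be a Brownian motion on $[0,\ell]$, and let $\xi\sim\mathcal N(0,2\vartheta I)$ be known at time $0$. Let $\hat\sigma,\bar\sigma$ be progressively measurable and bounded by $L$. Put $\hat a=\hat\sigma\hat\sigma^\top$, $\bar a=\bar\sigma\bar\sigma^\top$, $Y=\int\hat\sigma\,\dd\W$ and $\bar Y=\int\bar\sigma\,\dd\bar\W$. Suppose that $|\int_0^t(\hat a-\bar a)\,\dd u|\le\vartheta$ for all $t$, and that $\bar\W,\hat\sigma,\bar\sigma$ are measurable for a sigma-algebra $\mathcal G$ independent of $(\W,\xi)$. Define
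\begin{gather*}
R_t:=\xi+Y_t-\bar Y_t,\qquad\Gamma_t:=2\vartheta I+\int_0^t(\hat a-\bar a)\,\dd u,\qquad g_t:=\Gamma_t^{-1}R_t,\\
Z_t:=\exp\Big(\int_0^tg^\top\dd\bar Y-\frac12\int_0^tg^\top\bar a\,g\,\dd u\Big).
\end{gather*}
Then $Z$ is a martingale. Under $\PP:=Z_\ell\QQ$, the process $\W$ is a Brownian motion of the same filtration, $\PP=\QQ$ on $\mathcal G$, and
\begin{equation}\label{eq:couple}
\PP\Big\{\sup_{t\le\ell}|Y_t-\bar Y_t|\ge y\Big\}\le C(1+\ell/\vartheta)\,e^{-cy^2/\vartheta},\qquad y>0.
\end{equation}
\end{lemma}

\begin{proof}
We have $\vartheta I\preceq\Gamma_t\preceq3\vartheta I$. By \eqref{eq:exp}, $\sup_t\EE_\QQ[e^{b|g_t|^2}]<\infty$ for some $b>0$. By Jensen's inequality, Novikov's condition holds on all sufficiently short subintervals, so $Z$ is a martingale \cite[Corollary~3.5.14]{KaS}. By Girsanov's theorem, the change of measure adds a drift to $\bar\W$ only.

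Let $\phi_t$ be the density of $\mathcal N(0,\Gamma_t)$. It\^o's formula gives
\[
\dd\ln\phi_t(R_t)=g^\top(\dd\bar Y-\dd Y)+\tfrac12g^\top(\hat a-\bar a)g\,\dd t-\Tr(\Gamma^{-1}\hat a)\,\dd t .
\]
Therefore
\begin{equation}\label{eq:Z}
Z_t\,\phi_0(\xi)=\phi_t(R_t)\,e^{\Psi_t},\qquad\Psi_t:=\int_0^tg^\top\dd Y+\int_0^t\Tr(\Gamma^{-1}\hat a)\,\dd u-\frac12\int_0^tg^\top\hat a\,g\,\dd u .
\end{equation}
The second integral is the covariation of $g$ and $Y$. Hence the first two terms together are the limit of the right-endpoint sums $\sum_ig_{u_{i+1}}^\top(Y_{u_{i+1}}-Y_{u_i})$. These sums are affine in $\xi$ with convergent coefficients, so any value, even a random one, may be substituted for $\xi$.

Condition on $\mathcal G$ under $\QQ$. Then $\hat\sigma,\Gamma,\bar Y$ are deterministic, and $Y$ is Gaussian with independent increments. Integrate over $\xi$ with $Y$ fixed, and change the variable to $y=R_t$. For Borel $\varphi\ge0$, identity \eqref{eq:Z} gives
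\[
\EE_\QQ[Z_t\varphi(R_t)\mid\mathcal G]=\int\varphi(y)\,\phi_t(y)\,\EE_\QQ\big[e^{\Psi_t^y}\mid\mathcal G\big]\,\dd y,
\]
where $\Psi_t^y$ is computed with $R_u=y-(Y_t-Y_u)+(\bar Y_t-\bar Y_u)$. This depends on $Y$ only through its increments after $u$. The right-endpoint sums are thus It\^o sums for the time-reversed martingale $v\mapsto Y_t-Y_{t-v}$. Consequently $e^{\Psi_t^y}$ is a stochastic exponential, and its conditional mean is at most $1$. We obtain
\begin{equation}\label{eq:cond}
\EE_\QQ[Z_t\varphi(R_t)\mid\mathcal G]\le\int\varphi\,\phi_t\,\dd y.
\end{equation}

Take $\varphi=1$ and $t=\ell$. Since $\EE_\QQ[Z_\ell]=1$, equality must hold, and so $\PP=\QQ$ on $\mathcal G$. Inequality \eqref{eq:cond} also gives $\PP\{|R_t|\ge y\}\le Ce^{-cy^2/\vartheta}$ for each $t$. Apply this on a grid of mesh $\vartheta$. On each cell, bound the oscillation of $Y$ by \eqref{eq:exp} under $\PP$. Bound that of $\bar Y$ by \eqref{eq:exp} under $\QQ$, which is allowed because $\bar Y$ is $\mathcal G$-measurable. As $Y_t-\bar Y_t=R_t-R_0$, a union bound proves \eqref{eq:couple}.
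\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\Delta:=A/\Theta$ in case (i), where $A\ge1$ is a large constant, and $\Delta:=1/\Theta$ otherwise. We may assume that $\Delta$ is below a small constant $\Delta_0$, since otherwise \eqref{eq:main} is trivial for large $C$. Then $\tau\le\Delta$, and
\begin{equation}\label{eq:scales}
\text{(i) }\ \tau=r^2\Delta/A,\qquad\text{(ii) }\ N\tau=r^2\Delta^3,\qquad\text{(iii) }\ \tau=r^2\Delta^4 .
\end{equation}
In cases (ii) and (iii), Lemma~\ref{lem:replay} gives $|D_a|\le\vartheta:=C_1r^2\Delta^3$ up to time $\zeta$, for a constant $C_1\ge1$. Note that $\vartheta\ge\tau$.

\medskip\noindent\emph{Step 1: Plant and guide.}
Fix $\Lambda$. Under a reference measure $\QQ$, take independent noises $\W,\bar\W,\Po,\varsigma$, seeds $\omega_j$, and vectors $\xi_j\sim\mathcal N(0,2\vartheta I)$. In case (i), take $\bar\W:=\W$ instead and omit the $\xi_j$. Let $S_0=0$, and let $S_{j+1}$ be the earliest of $S_j+\Delta$, the next event, and $T$. The intervals $[S_j,S_{j+1})$ are called \emph{segments}. They depend only on $\Lambda$ and $\Po$, and their expected number is at most $(3+L)T/\tau$.

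Let $(\mathcal F_t)$ be generated by the noises, with $(\xi_j,\omega_j)$ revealed at $S_j$. Let $\mathcal H_j$ be generated by the noises up to and including $S_j$ and by $(\xi_i,\omega_i)_{i<j}$. We define the plant $x$ and the guide $\bar x$ recursively, writing $E:=x-\bar x$.
\begin{itemize}
\item The guide follows $\Sigma^r$ under $\mathcal C$. On segment $j$, its disturbance is $d=E(S_j)/\Delta$.
\item At each event, $w$ is the vector that places the guide exactly on the plant. If the prescribed $d$ or $w$ has norm above $r$, it is replaced by $0$.
\item On segment $j$, the plant applies the matching rule of Lemma~\ref{lem:replay} to $(\bar x,\bar\nu)$, with seed $\omega_j$. The initial input is the one already being held, or a fixed one if $j=0$. At jumps, the plant uses $\mu=\bar\mu$.
\end{itemize}
The input of the plant is adapted and changes only at sampling instants.

\medskip\noindent\emph{Step 2: Change of measure.}
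In case (i), put $\PP:=\QQ$. In the other cases, condition on $\mathcal H_j$ and on the whole of $(\Po,\varsigma)$. Segment $j$ then has a fixed length $\ell\le\Delta$, and we measure time from its start. Let $\mathcal G$ be generated by $\omega_j$ and the increments of $\bar\W$ on the segment. Both the guide and the output of the replay rule are $\mathcal G$-measurable. Thus Lemma~\ref{lem:couple} applies with $\xi=\xi_j$ and
\[
\hat\sigma_t=\sigma\big(\bar x(s(t)),\nu(t)\big)\mathds 1_{t<\zeta},\qquad\bar\sigma_t=\sigma\big(\bar x(t),\bar\nu(t)\big)\mathds 1_{t<\zeta}.
\]
Multiplying the resulting densities over successive segments gives a positive continuous $(\mathcal F_t)$-martingale $Z$ with $\EE_\QQ[Z_T\mid\Po,\varsigma]=1$. Put $\PP:=Z_T\QQ$. Since $Z$ is continuous and driven by $\bar\W$ alone, $\W,\Po,\varsigma$ remain noises for $(\mathcal F_t)$.

Because $\PP=\QQ$ on $\mathcal G$ in Lemma~\ref{lem:couple}, the increments of $\bar\W$ on segment $j$ form, under $\PP$, a Brownian motion given $\mathcal H_j$ and $(\Po,\varsigma)$. Consider the smaller filtration which, during segment $j$, is generated by $\mathcal H_j$ and the past of $\bar\W$ and $\Po$. In this filtration $\bar\W,\Po,\varsigma$ are noises, and $d,w$ are progressively measurable. The disturbances are therefore admissible, as they plainly are in case (i). Hence
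\begin{equation}\label{eq:guide}
\PP\{\bar x\text{ reaches }X_u^r\}\le\Risk^r(\mathcal C).
\end{equation}

\medskip\noindent\emph{Step 3: Error on one segment.}
Condition as in Step~2, and suppose $|E(0)|\le r\Delta$. Values at time $\ell$ are understood as left limits. Put $\tilde E(t):=E(t)-(1-t/\Delta)E(0)$, and call the segment \emph{good} if $|\tilde E|<r\Delta$ on $[0,\ell]$. We claim that
\begin{equation}\label{eq:good}
\PP\{\text{the segment is not good}\}\le C\tau^{-2}e^{-c/\Delta}.
\end{equation}

First, outside an event of probability $C\tau^{-2}e^{-c/\Delta}$, we have $\zeta\ge\ell$ and
\begin{equation}\label{eq:holder}
|\bar x(t)-\bar x(u)|^2\le(t-u+2\tau)/\Delta,\qquad0\le u\le t\le\ell .
\end{equation}
Both properties are determined by $\mathcal G$, so we may work under $\QQ$. The first follows from Lemma~\ref{lem:replay}, as the seed is independent of the guide. For the second, enclose $[u,t]$ in an interval with endpoints in $\tau\mathbb N$ and length $h\le t-u+2\tau$. There are at most $C\tau^{-2}$ such intervals. On each one, the drift moves $\bar x$ by at most $(L+1)h\le\frac14\sqrt{h/\Delta}$ if $\Delta_0$ is small. By \eqref{eq:exp}, the martingale part stays within $\frac14\sqrt{h/\Delta}$ of its initial value, except with probability $Ce^{-c/\Delta}$. This proves \eqref{eq:holder}. We now restrict attention to the event on which both properties hold.

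Let $S$ be the first time at which $|\tilde E|=r\Delta$, or $\ell$ if there is none. Up to $S$ we have $|E|\le2r\Delta$. By \eqref{eq:holder} and Lemma~\ref{lem:replay},
\begin{equation}\label{eq:H}
H:=\int_0^S|x(t)-\bar x(s(t))|^2\,\dd t\le8r^2\Delta^3+12N\tau .
\end{equation}
The choice of $d$ gives $\tilde E=D_f+I_1+I_2$, where
\begin{align*}
I_1(t)&:=\int_0^t\big[f_1(x(u),\nu(u))-f_1(\bar x(s(u)),\nu(u))\big]\dd u,\\
I_2(t)&:=\int_0^t\sigma(x,\nu)\,\dd\W-\int_0^t\sigma(\bar x,\bar\nu)\,\dd\bar\W .
\end{align*}
Up to $S$, we have $|I_1|\le L\sqrt{\Delta H}\le C(r\Delta^2+\sqrt{N\tau\Delta})$. By \eqref{eq:scales} and Lemma~\ref{lem:replay}, the sum $|D_f|+|I_1|$ is at most $Cr\Delta^2+Cr\Delta/\sqrt A$ in case (i), and at most $Cr\Delta^2+r\Delta/4$ otherwise. We fix $A$ large and $\Delta_0$ small, so that it is at most $r\Delta/2$.

In case (i), $I_2=\int(\sigma(x)-\sigma(\bar x))\,\dd\W$ has $\Tr\langle I_2\rangle_S\le4L^2r^2\Delta^3$. In the other cases,
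\[
I_2=(Y-\bar Y)+\int\big(\sigma(x,\nu)-\hat\sigma\big)\dd\W .
\]
By \eqref{eq:H} and \eqref{eq:scales}, the quadratic variation of the last integral at $S$ has trace at most $L^2H\le Cr^2\Delta^3$. Apply \eqref{eq:exp} and \eqref{eq:couple} with $y=r\Delta/8$. In all cases, $|I_2(S)|\le r\Delta/4$ except with probability $C\tau^{-1}e^{-c/\Delta}$. Then $|\tilde E(S)|\le3r\Delta/4$, so the segment is good. This proves \eqref{eq:good}.

\medskip\noindent\emph{Step 4: The whole horizon.}
A good segment has $|E|\le2r\Delta\le r$ throughout. If it has length $\Delta$ and ends without an event, then $|E|\le r\Delta$ at its end. If it ends with an event, the distance after the event and before adding $w$ is at most $2(1+L)r\Delta\le r$. In that case $w$ resets $E$ to $0$. Almost surely no two events coincide. Thus the hypothesis of Step~3, which holds at time $0$, persists until the first segment that is not good.

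If all segments are good and $x$ reaches $X_u$, then $\bar x$ reaches $X_u^r$. Summing \eqref{eq:good} over the segments and using \eqref{eq:guide}, we find
\[
\PP\{x\text{ reaches }X_u\}\le\Risk^r(\mathcal C)+CT\tau^{-3}e^{-c\Theta}.
\]

\medskip\noindent\emph{Step 5: Removing the guide.}
We use the conditioning argument of Derman and Strauch \cite{DS}. At time $k\tau$, let $\mathcal C_\tau$ draw its flow input from the conditional law under $\PP$ of $\nu(k\tau)$, given $x(k\tau)$ and given that $X_u$ has not been reached. Define its jump inputs in the same way, using $x(k\tau^-)$. The construction up to $k\tau$, including $Z_{k\tau}$, involves $\Lambda$ only through $\Lambda\cap[0,k\tau]$. Hence these kernels define a single sampled-data controller for all schedules.

Given the past, the law of the path over one period, or of the outcome of one jump, depends only on the current state and input. By induction, the measure
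\[
\PP\{x(k\tau)\in\cdot\,,\ X_u\text{ not reached by }k\tau\}
\]
is therefore the same for $\mathcal C_\tau$ as for the plant constructed above. Taking $k\tau=T$ proves \eqref{eq:main}. \qed

\section{Case Studies}\label{sec:case}

We prove Theorem~\ref{thm:lower} with three systems, all started at the origin. No jump occurs within the horizon. The first two systems have no Poisson term, and use the following lemma to amplify a small sampling error. Their unsafe set is $X_u=\{|z|\ge2\}$, where $z$ now denotes the last state coordinate.

\begin{lemma}\label{lem:amp}
Let $\dd z=b\,\dd t+g\,\dd\W^2$ be a scalar It\^o process with $|b|\le3$ and $0\le g\le1$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Let $\ell\in(0,1]$. Let $\psi$ be continuous with $\psi(0)=1$ and $|\psi|\le1$, and suppose $e^{\lambda t}\psi(t)$ is a martingale orthogonal to $\W^2$ for some $\lambda\in[0,2/\ell^2]$. Let $S$ be the first time at which $t=\ell$, $\psi=0$ or $|z-z(0)|=\ell$. If $g\ge\ell$ on $[0,S]$, then each of the events $z(S)=z(0)\pm\ell$ has probability at least $e^{-11/\ell}$.
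\item If $g\ge\min\{|z|,1\}$ and $|z(0)|\ge\ell_0>0$, then $|z|$ reaches $2$ within time $3$ with probability at least $e^{-66/\ell_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By symmetry, it suffices to treat the plus sign. Put
\[
M_t:=\psi(t)\exp\big((10(z(t)-z(0))-18t)/\ell^2\big).
\]
Up to $S$, its drift is at least $(50-30-2-18)M_t/\ell^2=0$. Hence $\EE[M_S]\ge1$. We have $M_S\le e^{10/\ell}$ on the event in question, and $M_S\le e^{-8/\ell}$ on its complement. Its probability is thus at least $(1-e^{-8})e^{-10/\ell}\ge e^{-11/\ell}$.

(2) At a level $|z|=h<2$, part (1) with $\psi=1$ and $\ell=h/2$ leads to the level $3h/2$ within time $h/2$, with probability at least $e^{-22/h}$. Iterate until the level is at least $2$. The times sum to at most $3$, and the exponents sum to at most $66/\ell_0$.
\end{proof}

\subsection{Input in the Drift}
Let $U=[-2,2]$, let $\mathrm{sat}$ be the projection onto $[-1,1]$, and consider
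\[
\dd y=\dd\W^1,\qquad\dd z=(\nu+\mathrm{sat}(y))\,\dd t+\min\{|z|,1\}\,\dd\W^2 .
\]
In $\Sigma^r$, the input $\bar\nu=-\mathrm{sat}(\bar y)-d_2$ keeps $\bar z\equiv0$, so its robust risk is $0$.

For a sampled-data controller, condition on the first input, which by symmetry we take to be nonnegative. With probability at least $e^{-C/\tau}$, we have $\W^1\ge1$ on $[\tau/2,\tau]$. The drift then increases $z$ by at least $\tau/2$ over this interval. Stop when $|z|=\tau/8$. Given $\W^1$, the increment of the stopped martingale part over the interval has variance at most $\tau^3/128$. Its modulus is therefore below $\tau/4$ with probability at least $1/2$. In that case $|z|$ cannot stay below $\tau/8$ on $[0,\tau]$. Lemma~\ref{lem:amp}(2) with $\ell_0=\tau/8$ now proves Theorem~\ref{thm:lower}(a).

\subsection{Input in the Diffusion}
For $k\in\mathbb Z$, let $i(k)=1$ if $k$ is even and $i(k)=2$ otherwise. Define the closed set $\mathcal K:=\{0\}\cup\bigcup_k\mathcal K_k\subset\R^2$, where
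\[
\mathcal K_k:=\big\{y:\ |y_{i(k)}|\le2\cdot10^k,\ \ 0.8\cdot10^{k-1}\le|y_{3-i(k)}|\le2\cdot10^{k-1}\big\}.
\]
The state is $x=(y,z)\in\R^2\times\R$. The input is a pair $(i,u)$ with $i\in\{1,2\}$ and $u$ in the unit ball of $\R^3$. The dynamics are
\[
\dd x=u\,\dd t+\mathsf e_i\,\dd\W^1+g(x)\,\mathsf e_3\,\dd\W^2,\qquad g(x):=\min\{1,\,|z|+\mathrm{dist}(y,\mathcal K)\}.
\]
Assumption~\ref{as:modes} holds, using a $1/4$-net of the ball.

\emph{Continuous-time control.} Let $T_k$ be the first time at which $|\bar\W^1|=10^k$. Apply $u=-d$, and use the mode $i(k)$ on $[T_{k-1},T_k)$. These phases cover $(0,\infty)$. During phase $k$, the process $\bar\W^1$ moves by at most $1.1\cdot10^k$, and its total increment has modulus $0.9\cdot10^k$ or $1.1\cdot10^k$. Summing the geometric series over the earlier phases shows that $\bar y\in\mathcal K_k$ during phase $k$. Hence $\bar z\equiv0$, and the robust risk is $0$.

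\emph{Sampled-data control.} Condition on the first input $(i,u)$. Choose $k$ with $i(k)=i$ and $\ell:=10^{k-2}\in(\tau^{1/3}/100,\tau^{1/3}]$. For small $\tau$ we have $\tau\le\ell\le1/2$.

The point $y^*:=50\ell\,\mathsf e_i$ is at distance at least $8\ell$ from $\mathcal K$. Indeed, for $j<k$, points of $\mathcal K_j$ have $|y_i|\le20\ell$. For $j\ge k$, they have $|y_{3-i}|\ge8\ell$ if $j-k$ is even, and $|y_i|\ge80\ell$ if $j-k$ is odd.

With probability at least $e^{-C\ell^2/\tau}$, we have $|\W^1_\tau-50\ell|\le\ell$, and then $|y(\tau)-y^*|\le2\ell$. From time $\tau$ on, let $\tilde y$ be the martingale part of $y-y(\tau)$, and put
\[
\psi:=\cos\frac{\pi\tilde y_1}{2\ell}\,\cos\frac{\pi\tilde y_2}{2\ell}.
\]
Whichever modes are used, $\psi$ satisfies the hypothesis of Lemma~\ref{lem:amp}(1) with $\lambda=\pi^2/(8\ell^2)$. During the next $\ell$ time units, and until $\psi$ vanishes, we have $|y-y^*|\le(3+\sqrt2)\ell$, so $g\ge\ell$. By Lemma~\ref{lem:amp}(1), $|z|$ reaches $\ell$ with probability at least $e^{-11/\ell}$. Applying Lemma~\ref{lem:amp}(2) next, we obtain
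\[
\Risk(\mathcal C_\tau)\ge\exp\big(-C\ell^2/\tau-77/\ell\big)\ge e^{-C/\tau^{1/3}} .
\]
This proves Theorem~\ref{thm:lower}(b). The exponent $1/3$ balances the cost $\ell^2/\tau$ of creating an error of size $\ell$ against the cost $1/\ell$ of amplifying it.

\begin{remark}
The instantaneous cancellation of $d$ in these two examples is not essential. If it is delayed by $h$, then $\bar y$ changes by at most $h$, and Gronwall's inequality gives $\EE[\sup_{t\le T}\bar z(t)^2]\le Ch^2$. The robust risk can thus still be made arbitrarily small.
\end{remark}

\subsection{Input in the Resets}
Consider $\dd x=u\,\dd t+v(t^-)\,\dd\Po_t$ with Poisson rate $1$, inputs $|u|\le1$ and $9\le|v|\le11$, and $X_u=\{|x-5|\ge8\}$. In $\Sigma^r$, apply $u=-d$. Take $v=10-\bar x$ when $|\bar x|\le1$, and $v=-\bar x$ when $|\bar x-10|\le1$. The state never leaves these two intervals, so the robust risk is $0$.

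Under a held input, two resets within one period displace the state by at least $18-\tau>16$, which forces it to reach $X_u$. Hence
\[
\Risk(\mathcal C_\tau)\ge1-\big(e^{-\tau}(1+\tau)\big)^{4/\tau}\ge c\tau .
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusion}
We showed that, for Lipschitz SHSs with bounded drift and diffusion and input-independent resets, any robust continuous-time safety guarantee survives sample-and-hold implementation at a rate polylogarithmic in $T/\varepsilon$. The optimal power of the logarithm is $1$ for input-independent diffusion and $3$ for diffusion with finitely many modes. Input-dependent resets can rule out every polylogarithmic rate. For arbitrary input-dependent diffusion, we only located the optimal power between $3$ and $4$. Our argument also does not cover jump instants chosen as a function of the state, and it does not bound the cost of computing the final feedback. These questions remain open.

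\begin{thebibliography}{99}
\bibitem{PJP} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Automat. Control}, vol.~52, 2007.
\bibitem{Xue} B.~Xue, ``Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification,'' arXiv:2611.04888, 2026.
\bibitem{KMMS} A.~B. Kordabad, R.~Majumdar, M.~H. Mamduhi, and S.~Soudjani, ``Complete certificates for temporal specifications on stochastic differential equations,'' arXiv:2611.41713, 2026.
\bibitem{LSF} A.~Lavaei, S.~Soudjani, and E.~Frazzoli, ``Safety barrier certificates for stochastic hybrid systems,'' in \emph{American Control Conference}, 2022, arXiv:2208.03478.
\bibitem{CLSS} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.
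\bibitem{Mao} X.~Mao, ``Stabilization of continuous-time hybrid stochastic differential equations by discrete-time feedback control,'' \emph{Automatica}, vol.~49, 2013.
\bibitem{Sun} K.~Sun, Y.~Wang, S.~Zhou, W.~Lin, and X.~Mao, ``High-probability sampled-data stabilization of general nonlinear stochastic systems,'' arXiv:2609.27345, 2026.
\bibitem{Krylov} N.~V. Krylov, ``Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies,'' \emph{Electron. J. Probab.}, vol.~4, 1999.
\bibitem{JPR} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger, ``Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems,'' \emph{Electron. Commun. Probab.}, vol.~24, 2019.
\bibitem{BCSW} O.~Bokanowski, J.-F. Chassagneux, M.~Scaratti, and X.~Warin, ``Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis,'' arXiv:2607.10254, 2026.
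\bibitem{Zhong} T.~Zhong, ``The optimal cost of holding actions fixed in jump control,'' arXiv:2605.24878, 2026.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{Averboukh} Y.~Averboukh, ``Approximate solutions of continuous-time stochastic games,'' \emph{SIAM J. Control Optim.}, vol.~54, 2016.
\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes II}, 2nd~ed. Springer, 2001.
\bibitem{RP} L.~C.~G. Rogers and J.~W. Pitman, ``Markov functions,'' \emph{Ann. Probab.}, vol.~9, 1981.
\bibitem{Eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{SBD} S.~Sager, H.~G. Bock, and M.~Diehl, ``The integer approximation error in mixed-integer optimal control,'' \emph{Math. Program.}, vol.~133, 2012.
\bibitem{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney, ``Discrepancy minimization via a self-balancing walk,'' in \emph{ACM Symposium on Theory of Computing}, 2021.
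\bibitem{Karandikar} R.~L. Karandikar, ``On pathwise stochastic integration,'' \emph{Stochastic Process. Appl.}, vol.~57, 1995.
\bibitem{KaS} I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd~ed. Springer, 1991.
\bibitem{DS} C.~Derman and R.~E. Strauch, ``A note on memoryless rules for controlling sequential control processes,'' \emph{Ann. Math. Statist.}, vol.~37, 1966.
\end{thebibliography}

\end{document}
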